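# ICA with One Independent Component: Source Extraction under Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Independent Component Analysis (ICA), including those for heavy-tailed data, make assumptions about every source. We show that assumptions about the wanted source are enough. In our model one signal is i.i.d., the other $n-1$ are chosen by an adversary who does not see it, and the mixing matrix is arbitrary. We give two polynomial-time algorithms that output a list containing an accurate estimate of the source.

(1) If the source has nonzero kurtosis and finite eighth moment, $n^2\operatorname{polylog} n$ samples suffice. This matches the low-degree lower bound known for Gaussian interference. In particular, a random sparse vector planted in an *arbitrary* subspace of $\mathbb R^N$ can be list-recovered up to dimension $\sqrt N/\operatorname{polylog}N$.

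(2) If the source has a power-law tail of index $\alpha<4$, then $n^{1+o(1)}$ samples suffice, and this exponent is optimal. The source may have infinite variance or infinite mean.

## 1 Introduction

In ICA one observes an unknown invertible linear image of $n$ independent signals and tries to undo the mixing. The first provable algorithms need finite fourth or higher moments of all the signals [FJK96, GVX14]. Anderson, Goyal, Nandi and Rademacher [AGNR15, AGNR17] lowered this to $1+\gamma$ moments, using the centroid body and Gaussian damping. Their motivating application is speech recorded in a room. There, the signals that compete with a given speaker need not be stationary, independent of one another, or subject to any moment bound. We ask whether anything must be assumed about them.

Our observations, also called *rows*, are
$$x_l=A\,(s_l,z_l)\in\mathbb R^n,\qquad l=1,\dots,N .$$
The matrix $A$ is unknown and invertible. The *source* values $s_l$ are i.i.d. copies of a random variable $S$. The *interference* $z_1,\dots,z_N\in\mathbb R^{n-1}$ is any sequence fixed before the source is drawn.

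Equivalently, we are given the subspace $V=\operatorname{span}(\mathbf s)+V_0\subseteq\mathbb R^N$, where $\mathbf s=(s_l)$ and $V_0$ is an arbitrary subspace of dimension less than $n$. Since $V_0$ may contain $n-1$ independent copies of $\mathbf s$, the output has to be a list.

**Our contributions.** We solve this problem in polynomial time in two regimes. In each, the worst interference has the same sample exponent as Gaussian interference. No bound depends on the conditioning of $A$ or on the $z_l$.

*Extraction via trimmed cumulants.* Theorem 1 uses $\tilde O(n^2)$ samples for a source with nonzero kurtosis. Auddy and Yuan [AY25] reach order $n^2$ when all $n$ sources are independent, each with $8+\epsilon$ moments and nonzero kurtosis. They show that low-degree algorithms cannot do better, up to logarithms. Mao and Wein [MW21] prove the same barrier for one Bernoulli–Gaussian source of constant density in Gaussian interference.

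*Extraction via voting.* Theorem 6 uses $n^{1+o(1)}$ samples for a power-law source of index $\alpha<4$, and $n^{\alpha/4+\delta}$ for larger $\alpha$. It covers all non-Gaussian stable laws, including the Cauchy law, which has no centroid body. At least $n$ samples are necessary, because otherwise $V_0$ can be all of $\mathbb R^N$.

*Scope of the model.* The model contains ICA in which the other sources are Gaussian, dependent or nonstationary. It also contains reverberant mixing. Suppose $x(t)=\sum_{j<D}a_js(t-j)+z(t)$, and some unknown filter of length $D$ returns a delayed copy of $s$. Stack windows of length $D$ spaced $2D$ apart, and condition on all source values except the one that the filter returns in each window. The windows are then rows of our model.

**Earlier work.** Finding a sparse vector planted in a subspace was studied in [SWW12, DH14, BKS14, HSSS16, MW21]. The algorithms that reach dimension about $\sqrt N$ at constant density need $V_0$ to be random or, in [BKS14], to have a certifiably small $\ell_4/\ell_2$ ratio. They allow a worst-case planted vector, whereas we take a random vector and a worst-case subspace. Vempala and Xiao [VX11] factor an i.i.d. distribution into two independent subspaces under moment conditions. We know of no earlier guarantee for unrestricted interference at these sample sizes. The list formulation parallels semirandom planted clique [BKS23].

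Several ingredients are borrowed. Gaussian damping is from [AGNR15], and the counting of leave-one-out leverage scores is as in [CLM+15]. Controlling an unfolding of a tensor before taking a Gaussian contraction appears in [SS17]. Individual samples serve as starting points in [SWW12, AGM14].

**Limitations.** The results are theoretical, and the running time in Theorem 6 has large degree. For polynomially small density $p$ we do not reach the bound $N\approx n^2p^2$ that [MW21] obtain for random subspaces. Low-degree bounds are only evidence of hardness. They do not cover lattice methods for discrete sources [ZSWB22], or the Fourier method for which [VX15] state a nearly linear bound with bounded independent sources.

## 2 Preliminaries

We count exact arithmetic operations and eigendecompositions. We work in the span of the data and use $n$ only as an upper bound on its dimension, so $n$ may be enlarged. To *guess* a quantity means to try polynomially many values and merge the resulting lists. Only the correct guess is analyzed.

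**Least squares.** Consider $m$ rows $(s_l,z_l)$. Let $Q$ be the orthogonal projector of $\mathbb R^m$ onto $\{(\langle v,z_l\rangle)_l: v\in\mathbb R^{n-1}\}$. Let $h(z)$ be the shortest vector with $\sum_l h_lz_l=z$, and put $|h(z)|=\infty$ if there is none.

Suppose $D=|(I-Q)\mathbf s|^2>0$. The least-squares fit of labels $\mathbf y$ is a linear functional $w$ on the span of the rows. When $w_1\neq0$ it is
$$w(s,z)=w_1\,(s+\eta(z)),\qquad w_1=\frac{\mathbf y^T(I-Q)\mathbf s}{D},\qquad \eta(z)=h(z)\cdot\Big(\frac{\mathbf y}{w_1}-\mathbf s\Big).\tag{1}$$
The *leverage* $\ell(x)=\min\{|g|^2:\sum g_lx_l=x\}$ satisfies
$$\ell(s,z)=|h(z)|^2+(s-h(z)\cdot\mathbf s)^2/D.\tag{2}$$
Both $w$ and $\ell$ can be computed without knowing $A$.

If $z$ is added as row $0$ and $Q^+$ is the new projector, the Sherman–Morrison formula gives
$$|h(z)|^2=\frac{Q^+_{00}}{1-Q^+_{00}},\qquad h_l(z)=\frac{Q^+_{0l}}{1-Q^+_{00}}.\tag{3}$$

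**Matrix facts.** We use three standard results.

- (M1) [Tro12] If $X_l\succeq0$ are independent $d\times d$ matrices with $\|X_l\|\le R$ and $\|\sum\mathbb EX_l\|\le\mu$, then $\Pr(\|\sum X_l\|\ge2\mu)\le de^{-\mu/(3R)}$.
- (M2) [Tro16] For independent centered $d_1\times d_2$ matrices,
$$\mathbb E\Big\|\sum X_l\Big\|^2\le O(\log^2(d_1+d_2))\Big(\Big\|\sum\mathbb EX_lX_l^T\Big\|+\Big\|\sum\mathbb EX_l^TX_l\Big\|+\mathbb E\max_l\|X_l\|^2\Big).$$
- (M3) For symmetric matrices, $\|f(M)-f(M')\|_F\le\operatorname{Lip}(f)\,\|M-M'\|_F$.

## 3 Extraction via trimmed cumulants

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $\epsilon,\Delta\in(0,1)$ and $\tau\geq1$ be given, and suppose*
$$\mathbb ES=0,\quad\mathbb ES^2=1,\quad\mathbb ES^8\le\tau^3,\quad|\mathbb ES^4-3|\ge\Delta\tau,\quad N\ge C(n+\tau)^2\Big(\frac{\log (2n\tau)}{\epsilon\Delta}\Big)^C.$$
*For every $A$ and every interference, a randomized $\operatorname{poly}(N)$-time algorithm outputs, with probability at least $0.9$, a list containing a vector $\hat{\mathbf s}\in V$ with $|\hat{\mathbf s}-\mathbf s|\le\epsilon\sqrt N$.*

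Taking $\tau=5/p$ and $\Delta=3/10$ gives the following.

**Corollary 2.** *Let the entries of $\mathbf s$ be independent, $\mathcal N(0,1/p)$ with probability $p\le1/2$ and zero otherwise. The conclusion of Theorem 1 holds for every subspace $V_0$ with $\dim V_0+1/p\le\sqrt N(\epsilon/\log N)^{O(1)}$.*

*Proof idea.* We search for $E=e_1e_1^T$ in the space $\mathrm{Sym}$ of symmetric matrices. It is an eigenvector of the fourth cumulant, but the interference can create order $n^2$ others with the same eigenvalue.

For a subspace $U\subseteq\mathrm{Sym}$ with orthonormal basis $(M_i)$, define its *width*
$$\theta(U)=\Big\|\sum_iM_i^2\Big\| .$$
This does not depend on the basis, and taking traces gives $\dim U\le n\theta(U)$.

Whatever the interference, matrices in the range of the cumulant have $e_1$ as an eigenvector, up to sampling error. With $m$ samples, the total squared error over a basis of $U$ is about $n\dim U/m\le(n^2/m)\theta(U)$. So when $m\gg n^2$, the direction $e_1$ carries far less than the width of $U$. Deleting all heavy directions shrinks the width and spares $e_1$. After $O(\log n)$ rounds we can round. $\square$

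Put
$$L=C_0\frac{\log n}{\epsilon\Delta},\quad J=\lceil\log_2n\rceil,\quad\zeta=L^{-8},\quad\Lambda=L^{C_1},\quad m=\lceil n^2\Lambda\rceil,$$
where $C_0,C_1$ are large constants. In this section $\lesssim$ hides a power of $L$ whose exponent does not depend on $C_1$. After enlarging $n$, the hypothesis on $N$ lets us assume $n\ge\tau\Lambda$ and $N\ge16(J+1)m\Lambda$. By Hölder's inequality, $\mathbb E|S|^k\le\tau^{k/2-1}$ for $2\le k\le8$.

### 3.1 Damping and whitening

We first discard rows with large interference, without making the source depend on the interference.

> **Subroutine 1: Damping and whitening**
> 1. Mark each row independently with probability $\pi=16(J+1)m/N$.
> 2. Keep each marked row $x$ with probability $\exp(-N\ell(x)/(Ln))$, where $\ell$ is the leverage with respect to the unmarked rows.
> 3. Let $H=\frac1N\sum x_lx_l^T$, summed over all rows that are not kept. Put $y_l=H^{-1/2}x_l$ for every $l$.
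> 4. Pair the kept $y_l$, replace each pair by its difference divided by $\sqrt2$, and form $J+1$ batches of size $m$.

**Lemma 3.** *Condition on the marks, the kept set, and the source values of the rows not kept. At the cost of failure probability $O(L^{-1/2})$, we may assume that in suitable orthonormal coordinates the batches consist of vectors $\Psi(s,z)$, where:*

*(a) $\Psi$ is a fixed symmetric matrix with $\|\Psi-I\|_F^2\lesssim1/(n\Lambda)$;*

*(b) the $z$ are fixed, $|z|^2\lesssim n$, and the average of $zz^T$ over each batch has norm $\lesssim1$;*

*(c) the $s$ are i.i.d. and symmetric, with variance in $[1/2,2]$, eighth moment $O(\tau^3)$, and fourth cumulant of magnitude between $\Delta\tau/3$ and $O(\tau)$.*

*Moreover, $|v-e_1|\le\epsilon/10$ implies $|(\langle v,y_l\rangle)_{l\le N}-\mathbf s|\le\epsilon\sqrt N$.*

*Proof.* Every assertion below holds outside an event of probability $O(L^{-1/2})$. Normalize the interference so that $\sum_{l\le N}z_lz_l^T=NI$.

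*The kept rows.* Let $\lambda=\sqrt L\,n/N$. By (3) applied to the full rows, at most $2n/\lambda$ unmarked rows have leverage above $\lambda$ with respect to the other unmarked rows. That leverage does not depend on the row's own mark. So the expected number of marked rows with $\ell>\lambda$ is $O(\pi N/\sqrt L)$, and enough rows are kept.

By a union bound, all kept rows have $N\ell\lesssim n$. Also $|z_l|^2\le N\ell(x_l)$ by (2). Applying (M1) to all marked rows with $|z_l|^2\lesssim n$ gives $\sum_{\rm kept}z_lz_l^T\preceq2\pi NI$. This proves (b).

*Their source values.* Apply (2) to the unmarked rows, for which $D\in[N/2,2N]$. Under our conditioning, the kept $s_l$ are independent, with densities relative to the law of $S$ proportional to
$$\exp(-(s-b_l)^2/\rho),\qquad b_l=h(z_l)\cdot\mathbf s,\quad\rho=LnD/N .$$
Given the marks, $\mathbb Eb_l^2=|h(z_l)|^2$, and row $l$ is kept with probability at most $\exp(-N|h(z_l)|^2/(Ln))$. Hence $\mathbb E\sum_{\rm kept}b_l^2\le\pi Ln$, and so $\sum_{\rm kept}b_l^2\le n$.

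These laws form an exponential family with parameter $2b/\rho$. For $b^2\le\rho$, Jensen's inequality bounds the normalizing constant below by $e^{-2}$, so the variance is $O(1)$. The total Kullback–Leibler divergence from the i.i.d. law with $b=0$ is therefore $O(\sum b_l^2/\rho^2)=O(1/n)$. By Pinsker's inequality we may replace the kept values by that i.i.d. law.

For $j\le4$, its $j$th moment differs from that of $S$ by $O(\tau^{j/2}/n)$. Its eighth moment is $O(\tau^3)$. Step 4 symmetrizes it and halves its fourth cumulant. As $\tau/n\le1/\Lambda$, this proves (c).

*The whitening.* In the coordinates $(s,z)$, the two diagonal blocks of $H$ are within $\lesssim1/\Lambda$ of the identity. The off-diagonal block is
$$\beta=\frac1N\Big(\sum_{\rm all}s_lz_l-\sum_{\rm kept}s_lz_l\Big).$$
The damped law has mean $O(\sqrt\tau/n)$. Taking second moments of the two sums gives $|\beta|^2\lesssim n/N+\tau/n^2\lesssim1/(n\Lambda)$.

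Absorb the diagonal blocks into $s$ and $z$, which preserves (b) and (c). Then $\Psi=(I+e_1\beta^T+\beta e_1^T)^{-1/2}$ satisfies (a). The last claim holds because the second moment matrix of $(s,z)$ over all $N$ rows is at most $3I$. $\square$

### 3.2 A bounded filter from the fourth cumulant

Guess the fourth cumulant $\kappa$ in (c) to within $\tau/\Lambda$. For a batch with second moment matrix $\Sigma_y$, define the self-adjoint operator
$$T(M)=\operatorname{avg}\big[(y^TMy)\,yy^T\big]-\langle\Sigma_y,M\rangle\Sigma_y-2\Sigma_yM\Sigma_y$$
on $\mathrm{Sym}$. The *filter* of the batch is $B=f(T)$, where
$$f(t)=\frac{2\kappa t}{t^2+\kappa^2}=2\kappa\operatorname{Re}\frac1{t-i\kappa}.$$
Note that $|f|\le1$, $f(\kappa)=1$, $f(0)=0$ and $\operatorname{Lip}(f)=2/|\kappa|$.

Decompose $\mathrm{Sym}=\operatorname{span}(E)\oplus\mathcal O\oplus\mathcal Z$. Here $\mathcal O=\{(e_1v^T+ve_1^T)/\sqrt2:v\perp e_1\}$, which we identify with $e_1^\perp$, and $\mathcal Z=\{M:Me_1=0\}$. We write $P_U$ for the orthogonal projector onto $U$.

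**Lemma 4.** *For every subspace $U$ chosen independently of the source values in the batch,*
$$\mathbb E\|BE-E\|_F^2\lesssim1/\Lambda,\qquad\mathbb E\|P_{\mathcal O}BP_U\|_F^2\lesssim(1+\theta(U))/\Lambda .$$

*Proof.* We may change $B$ by any operator whose expected squared Frobenius norm is $\lesssim1/\Lambda$. We do so twice.

*Removing $\Psi$.* Let $\hat T$ be defined like $T$ from the vectors $(s,z)$, and let $\Phi(M)=\Psi M\Psi$. Then $T=\Phi\hat T\Phi$, and $\|\Phi-I\|_F^2\lesssim1/\Lambda$ by (a). Put $X=\Phi^{-1}(\hat T-i\kappa)^{-1}\Phi^{-1}=(T-i\kappa\Phi^2)^{-1}$. We have
$$(T-i\kappa)^{-1}-X=i\kappa\,(T-i\kappa)^{-1}(I-\Phi^2)X .$$
Both resolvents have norm $O(1/|\kappa|)$. So we may replace $B$ by $f(\hat T)$.

*Removing small entries.* Let $c=\operatorname{avg}(sz)$, $\Sigma=\operatorname{avg}(zz^T)$ and $\phi_l=z_lz_l^T-\Sigma$. View $\hat T$ as a symmetric 4-tensor, and let dots denote indices other than $1$. Then
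$$\begin{aligned}
\hat T_{1111}&=\operatorname{avg}s^4-3(\operatorname{avg}s^2)^2,\\
\hat T_{111\cdot}&=\operatorname{avg}(s^3z)-3(\operatorname{avg}s^2)\,c,\\
\hat T_{11\cdot\cdot}&=\operatorname{avg}\big((s^2-\mathbb Es^2)\phi\big)-2cc^T .
\end{aligned}$$
By (b) and (c), the first differs from the true cumulant by $\lesssim\tau^3/m$ in mean square. The other two have mean square norms $\lesssim\tau^2n/m$ and $\lesssim\tau n^2/m$.

The block $\hat T_{1\cdot\cdot\cdot}$ equals $\operatorname{avg}(s\,\phi\otimes z)$ minus two transposes of $\Sigma\otimes c$, and $\mathbb E\|\Sigma\otimes c\|_F^2\lesssim n^2/m$. All these errors are $\lesssim\kappa^2/\Lambda$. By (M3) we may replace $\hat T$ by
$$T'=\kappa\oplus\begin{pmatrix}0&\Gamma^T\\\Gamma&T_{\mathcal Z}\end{pmatrix},\qquad\Gamma=\frac{\sqrt2}m\sum_ls_l\,\phi_lz_l^T .$$
Here $\phi_l$ is regarded as a vector in $\mathcal Z$. The operator $T_{\mathcal Z}(M)=K(M)-2\Sigma M\Sigma$, with $K=\operatorname{avg}(\phi\phi^T)$, is deterministic. Since $f(T')E=E$, the first claim follows.

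*The block $\Gamma$.* Let $G=(T_{\mathcal Z}-i\kappa)^{-1}$. We have no useful bound on $K$ itself. However, $K\preceq T_{\mathcal Z}+2\|\Sigma\|^2I$ and $|\kappa|\gtrsim1$, so
$$\|GKG^*\|\lesssim1,\qquad\big\||G|^{1/2}K|G|^{1/2}\big\|\lesssim1.\tag{4}$$
The $\mathcal O$-row of $(T'-i\kappa)^{-1}$ is $(Y,\,-Y\Gamma^TG)$, where $Y=(-i\kappa-\Gamma^TG\Gamma)^{-1}$. As a block of this resolvent, $Y$ has norm at most $1/|\kappa|$. Also $Y=(i/\kappa)(I+Y\Gamma^TG\Gamma)$. Taking real parts,
$$\|P_{\mathcal O}f(T')P_{\mathcal O}\|\lesssim\|\Gamma^TG\Gamma\|,\qquad\|P_{\mathcal O}f(T')P_{\mathcal Z}P_U\|_F\le2\|P_UG\Gamma\|_F .$$

For the second term, independence of the $s_l$ and (4) give
$$\mathbb E\|P_UG\Gamma\|_F^2\lesssim\frac1{m^2}\sum_l|z_l|^2|P_UG\phi_l|^2\lesssim\frac nm\dim U\le\frac{\theta(U)}\Lambda .$$

For the first, apply (M2) to $|G|^{1/2}\Gamma$. By (4) and (b), the two variance terms are $\lesssim n/m$ and $\lesssim n^2/m$. The last term is $\lesssim n^3(m\tau)^{1/2}/(|\kappa|m^2)$, because $\mathbb E\max s_l^2\le(m\,\mathbb Es^4)^{1/2}$. Hence
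$$\mathbb E\|\Gamma^TG\Gamma\|\le\mathbb E\big\||G|^{1/2}\Gamma\big\|^2\lesssim1/\Lambda .$$
Since $\|f(T')\|\le1$, it follows that $\mathbb E\|P_{\mathcal O}f(T')P_{\mathcal O}\|^2\lesssim1/\Lambda$. Finally, $\|P_{\mathcal O}P_U\|_F^2\le2\sum_i|M_ie_1|^2\le2\theta(U)$. Combining the two terms proves the second claim. $\square$

### 3.3 Trimming and rounding

> **Subroutine 2: Trimming**
>
> *Input:* a subspace $U$ with orthonormal basis $(M_i)$, and the filter $B$ of a fresh batch.
> 1. Let $R=\sum_i(BM_i)^2$. Let $\Pi$ project onto the eigenvectors of $R$ with eigenvalue at most $\zeta^{-2}(2+\zeta^5\theta(U))$.
> 2. Define $F:U\to\mathrm{Sym}$ by $F(M)=\Pi(BM)\Pi$.
> 3. Output the span $U'$ of the left singular vectors of $F$ with singular value at least $\zeta$.

We start from $U=\mathrm{Sym}$, trim $J$ times, and use the last batch for rounding. For $C_1$ large, Lemma 4 and Markov's inequality show that with probability $1-1/L$ every batch satisfies
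$$\|BE-E\|_F\le\zeta,\qquad\|P_{\mathcal O}BP_U\|_F^2\le\zeta^5(1+\theta(U)),\tag{5}$$
where $U$ is the subspace current when the batch is used.

**Lemma 5.** *Under (5), $\operatorname{dist}(E,U')\le\operatorname{dist}(E,U)+4\zeta$ and $\theta(U')\le2\zeta^{-4}+\zeta\,\theta(U)$.*

*Proof.* We have
$$e_1^TRe_1=\|P_UBE\|_F^2+\tfrac12\|P_{\mathcal O}BP_U\|_F^2\le2+\zeta^5\theta(U),$$
so $|e_1-\Pi e_1|\le\zeta$. As $B$ is a contraction, $F(P_UE)$ is within $\operatorname{dist}(E,U)+3\zeta$ of $E$. It is also within $\zeta$ of $U'$.

For the width, take the $M_i$ to be the right singular vectors of $F$. Then
$$\theta(U')\le\zeta^{-2}\Big\|\sum_iF(M_i)^2\Big\|\le\zeta^{-2}\|\Pi R\Pi\|\le\zeta^{-4}(2+\zeta^5\theta(U)).\qquad\square$$

*Proof of Theorem 1.* Initially $\theta\le n$. After $J$ rounds, $\theta(U)\le5\zeta^{-4}$ and $\operatorname{dist}(E,U)\le4J\zeta$.

Let $B$ be the last filter, and let $M=BP_U\xi$ with $\xi$ standard Gaussian in $\mathrm{Sym}$. Write $\xi=gE+\xi'$ with $\xi'\perp E$. Both $BP_UE$ and $P_UBE$ are within $O(J\zeta)$ of $E$, and $\|P_{\mathcal O}BP_U\|_F^2\le6\zeta$. Therefore
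$$M=gE+M_{\mathcal Z}+\mathrm{err},\qquad\mathbb E\big[\|\mathrm{err}\|_F\mid g\big]=O\big((1+|g|)J\sqrt\zeta\big).$$
Here $M_{\mathcal Z}=P_{\mathcal Z}BP_U\xi'$ is independent of $g$ and has the same law as $-M_{\mathcal Z}$.

Let $\chi(t)=\min(1,\max(0,t))$. Since $\chi(t)^2+\chi(-t)^2\le1$, we have $\mathbb E\chi(M_{\mathcal Z})^2\preceq I/2$. Draw $k=\lceil\log_2(n/\zeta)\rceil$ independent copies of $M$, and form the product $P$ of the matrices $\chi(M)$.

With probability at least $8^{-k}$, every $g$ lies in $[1,2]$. Condition on this, so that $\chi(gE+M_{\mathcal Z})=E+\chi(M_{\mathcal Z})$. The product of the $k$ matrices $\chi(M_{\mathcal Z})$ has mean square Frobenius norm at most $n2^{-k}\le\zeta$. By (M3) and telescoping,
$$\mathbb E\|P-E\|_F=O(kJ\sqrt\zeta)\le\epsilon/100 .$$
So with probability at least $8^{-k}/2$, the top left singular vector $v$ of $P$ is within $\epsilon/10$ of $\pm e_1$. Repeat $100\cdot8^k=\operatorname{poly}(n)$ times and list the vectors $\pm(\langle v,y_l\rangle)_{l\le N}$. Lemma 3 completes the proof. $\square$

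## 4 Extraction via voting, without moments

**Theorem 6.** *Fix $\delta\in(0,1/2]$. Let $\alpha\in[\delta,1/\delta]$, $K\ge2$ and $\epsilon\in(0,1)$ be given, and suppose*
$$K^{-1}t^{-\alpha}\le\Pr(|S|>t)\le Kt^{-\alpha}\qquad\text{for all }t\ge1.\tag{6}$$
*Let $\nu=\max(1,\alpha/4+\delta)$, $n\ge16$, and $N\ge n^\nu(\log n)^{O(\log\log n)}(K/\epsilon)^{O(1)}$. For every $A$ and every interference, a randomized $N^{O(1)}$-time algorithm outputs, with probability at least $0.9$, a list containing a vector $\hat{\mathbf s}\in V$ such that for some $b_0\in\mathbb R$,*
$$|\hat s_l-b_0-s_l|\le\epsilon\quad\text{for all but }\epsilon N\text{ indices }l .$$
*The implied constants depend only on $\delta$.*

*Proof idea.* A row with a very large source value points weakly toward the source. We regress its indicator on the data, use the fit to label more large rows, and regress again. For finite variance, labelling the rows with $|s|\approx t$ among $m$ rows gives a new error of about $\sqrt{n/m}\,t^{\alpha/2-1}$. When $\alpha<4$, this is below $t$ already for $m\approx n$.

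The danger is that outliers of the interference get labelled too, and then capture the iteration. To prevent this we use many estimates built from disjoint rows. Their errors have independent random signs, so even very large errors are unlikely to win a supermajority. $\square$

### 4.1 The algorithm

Shuffle the rows, pair them, and take differences. From now on a *row* is such a difference $(S,Z)$. The new source values are i.i.d. and symmetric, and satisfy (6) after replacing $K$ by $K^{O(1)}$. They are independent of the $Z$'s, whose joint law is invariant under permutations and individual sign changes. We use nothing else about the interference.

In this section $O(\cdot)$ hides constants depending on $\delta$, and $\lesssim$ hides $(K\log n)^{O(1)}$. For a large constant $C$, put
$$c=\delta^2/10,\quad b=\min(\alpha,2),\quad B=(2K^2)^{1/\alpha},\quad\gamma=(\epsilon/K)^C(\log n)^{-C\log\log n},$$
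$$m=\lceil n^\nu/\gamma^2\rceil,\quad\lambda=n/(\gamma m),\quad\rho=n^{-c},\quad\omega=m^{1/b-1/2}.$$
Enlarge $n$ so that $\rho\le\gamma^{C'}$ for a large constant $C'$. The theorem's bound absorbs this.

For $1\le t\le\operatorname{poly}(n)$, (6) gives $\Pr(t<S\le Bt)\gtrsim t^{-\alpha}$ and $\mathbb E[S^2;|S|\le t]\lesssim t^{2-b}$. So we can guess a number $u=2^j\omega n^{1/4+c}$, with $0\le j\le\log_2B$, such that $p:=\Pr(u\le S\le2u)\gtrsim u^{-\alpha}$. The parameters satisfy
$$u^\alpha\le\rho^2m,\qquad\frac nm\,t^{\alpha-2b+2c}\lesssim\gamma^2\quad(1\le t\le u).\tag{7}$$
For the first inequality, use $\nu\ge\alpha/4+\delta$ when $\alpha\ge2$, and $\omega^\alpha\le mn^{-\alpha/2}$ when $\alpha<2$. In the second, the exponent of $t$ is positive only if $b=2$, and then $(1/4+c)(\alpha-4+2c)\le\nu-1$.

A *seed* is a row with $S\in[u/2,3u]$, selected by a rule that looks only at source values. Lemma 10 shows how to find seeds.

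A *voter* is a least-squares fit $w$ normalized by a fresh seed $x_*$:
$$W=u\,w/w(x_*).$$
It abstains outside its domain, and everywhere if this quotient is undefined. It is *calibrated* if $W(s,z)=gs+N(z)$ with $g\in[1/4,4]$.

Its *loss at level $t$* is $\mathbb E\min(1,N(Z)^2/t^2)$, where $Z$ comes from an unused row. We count $1$ when the voter abstains or is not calibrated. In the notation of (1), a voter with $w_1>0$ is calibrated whenever $|\eta(Z_*)|\le u/4$. So for $t\le u/4$,
$$\text{loss at level }t\ \le\ 17\,\mathbb E\min(1,\eta(Z)^2/t^2),\tag{8}$$
where on the right we count $1$ unless $D>0$, $w_1>0$ and $\eta(Z)$ is defined.

Let $H=32B+1$. Define three continuous functions by the values below, interpolating linearly in between.

- $\varphi$ is odd, equals $0$ on $[0,1]\cup[H,\infty)$, and equals $1$ on $[2,H-1]$.
- $\chi$ is even, equals $1$ on $[0,33H]$, and equals $0$ on $[33H+1,\infty)$.
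- $\psi$ is odd, equals $0$ on $[0,0.8]$, and equals $1$ on $[0.9,\infty)$.

> **Subroutine 3: Voting**
>
> *Input:* voters $W_1,\dots,W_r$ and a level $t$.
> 1. With abstentions contributing zero, define
> $$f(x)=\psi\Big(\frac1r\sum_a\varphi(W_a(x)/t)\Big),\qquad k(x)=\psi\Big(0.2+\frac1r\sum_a\chi(W_a(x)/t)\Big).$$
> 2. Take $m$ fresh rows. Retain each with probability $k(x)$ and label it $f(x)$. Replace the other rows and their labels by zero.
> 3. Output the least-squares fit, normalized by a fresh seed.

The algorithm is an $r$-ary tree of voters, where $r$ is a large multiple of $\log m$. A *leaf* takes one seed, labelled $1$, and $m-1$ fresh rows, labelled $0$, and normalizes their fit. Leaves have level $\rho u$. An inner node applies Subroutine 3 to children of level $t$, and has level $t^{1-c}$.

We stop at the first level below $t_{\min}=(K\log n)^{C_2}$, where $C_2$ is a large constant chosen before $C$. The depth is $O(\log\log n)$. The number of seeds is $T=(\log n)^{O(\log\log n)}$, with an implied constant independent of $C$.

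### 4.2 Formal argument

We need a prediction bound for least squares that holds for every design. Write $Q^\circ$ for $Q$ with its diagonal set to zero.

**Lemma 7.** *Let $(U_l,\xi_l,\mu_l)_{l=0}^m$ be exchangeable, and let $z_l\in\mathbb R^{n-1}$ be a fixed function of $U_l$. Suppose that, given all the $U_l$, the $\xi_l$ are independent and centered with variance at most $v$. Form $Q$, $h=h(z_0)$ and $\mathbf y=(\xi_l+\mu_l)$ from rows $1,\dots,m$. Then $\Pr(|h|^2>a)\le2n/(am)$ for $0<a\le1$, and*
$$\mathbb E|Q^\circ\mathbf y|^2\le2(vn+m\,\mathbb E\mu_0^2),\qquad\mathbb E\big[(h\cdot\mathbf y)^2;|h|\le1\big]\le8(vn/m+\mathbb E\mu_0^2).$$

*Proof.* The first claim follows from (3) and $\mathbb EQ^+_{00}\le n/m$. The second follows from $\|Q^\circ\|_F^2\le n$ and $\|Q^\circ\|\le1$. When $|h|\le1$, (3) gives $|h\cdot\mathbf y|\le2|((Q^+)^\circ\mathbf y)_0|$, with $\mathbf y$ extended to row $0$. The second claim for $m+1$ rows and exchangeability give the third. $\square$

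**Lemma 8 (Leaves).** *For a leaf, let $\mathcal G$ record its source values and the unordered collection of its $Z$'s up to sign. There is an event $\mathcal E$ of probability $1-O(\gamma)$ on which $w_1>0$ and $D\ge\gamma^{O(1)}m\omega^2$, and such that*
$$\mathbb E\big[(\eta(z)^2+(h(z)\cdot\mathbf s)^2)\mathbf 1_{\mathcal E}\mid\mathcal G\big]\le\rho^3u^2\qquad\text{whenever }|h(z)|^2\le2\lambda .$$
*Consequently a leaf has loss $O(\gamma)$ at level $\rho u$.*

*Proof.* With probability $1-O(\gamma)$,
$$\gamma^{O(1)}m\omega^2\le|\mathbf s|^2\le\gamma^{-O(1)}m\omega^2 .$$
For the upper bound, truncate at $(Km/\gamma)^{1/\alpha}$ and use Markov's inequality. For the lower bound, count the entries above $1$ if $\alpha\ge2$, and use the largest entry if $\alpha<2$.

Given $\mathcal G$, the $Z$'s are arranged by a uniform signed permutation. Hence $|h(z)|$ is determined, and $\mathbb E(h\cdot\mathbf y)^2=|h|^2|\mathbf y|^2/m$ for every fixed $\mathbf y$. With the seed as row $1$, we also have
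$$\mathbb E|Q\mathbf s|^2\le\frac nm|\mathbf s|^2,\qquad\mathbb E(Q\mathbf s)_1^2\le\frac nm\Big(s_1^2+\frac{|\mathbf s|^2}{m-1}\Big)=O\Big(\frac nmu^2\Big).$$

Let $\mathcal E$ require the bounds on $|\mathbf s|^2$, together with $D\ge|\mathbf s|^2/2$ and $|(Q\mathbf s)_1|\le u/4$. On $\mathcal E$ we have $w_1\ge u/(4|\mathbf s|^2)$. By (1), the conditional expectation is at most
$$O\Big(\frac\lambda m\Big)\Big(\frac{|\mathbf s|^4}{u^2}+|\mathbf s|^2\Big)\le\gamma^{-O(1)}\Big(\frac{n\omega^4}{u^2}+\omega^2\Big)\le\gamma^{-O(1)}\rho^4u^2\le\rho^3u^2 .$$
Lemma 7 gives $\Pr(|h(Z)|^2>\lambda)\le2\gamma$. Now (8) bounds the loss. $\square$

**Lemma 9 (Inner nodes).** *Let $t_{\min}\le t\le u/4$ and $\gamma'\ge\gamma$. If the children of a node have loss at most $\gamma'$ at level $t$, then the node has loss $O(\gamma')$ at level $t^{1-c}$.*

*Proof.* Write $q=t^{-\alpha}$ and $\sigma^2=t^{2-b}$. Outside an event of probability $20\gamma'$, at least $0.95r$ children are calibrated. Assume this.

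*Step 1: the vote is sound.* Call $z$ *balanced* if at least $0.45r$ calibrated children abstain or have $N_a(z)\ge0$, and the same holds with $N_a(z)\le0$.

Negating all the $Z$'s used in the subtree of child $a$ negates $N_a$. It preserves calibration, the other children, and the joint law. By Hoeffding's inequality, a fresh $Z$ is therefore unbalanced with probability $e^{-\Omega(r)}\le\gamma/m$. At a cost $O(\gamma)$, we may set $f=k=0$ for unbalanced $z$.

Any set of more than $0.55r$ children meets both sets in the definition of balance. This gives
$$k(s,z)>0\Rightarrow|s|\lesssim t,\qquad f(s,z)\ne0\Rightarrow t/4<s\operatorname{sgn}f(s,z)<4Ht.\tag{9}$$

Call $z$ *active* if $f(s,z)\ne0$ for some $s$. Then more than $0.75r$ calibrated children have $|W_a(s,z)|<Ht$. For these children, $|W_a(s',z)|\le33Ht$ whenever $|s'|\le4Ht$, so $k(s',z)=1$ for all such $s'$. Thus rows with $f\neq0$ are always retained, and a row with active $z$ is retained with probability at least $1/2$ over its source value.

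*Step 2: the bias is small.* Let $d(z)$ be the average over the children of $\min(1,|N_a(z)|/t)$, counting $1$ for abstaining or uncalibrated children. Then $\mathbb Ed(Z)^2\le\gamma'$.

Define $f^\circ(s)$ and $k^\circ(s)$ like $f$ and $k$, but let the calibrated children report $g_as$ and the others abstain. Then $f^\circ$ is odd, $k^\circ$ is even, both satisfy (9), and $f^\circ=1$ on $[8t,8Bt]$. For balanced $z$, the Lipschitz constants give
$$|f-f^\circ|\le20d(z),\qquad|k-k^\circ|\le20d(z).$$
Call $z$ *quiet* if it is balanced and $d(z)\le1/40$. A quiet $z$ has $f\ge1/2$ on $[8t,8Bt]$, so it is active. A fresh $Z$ is quiet with probability $1-O(\gamma')$.

Condition on the children. Let $U_l$ consist of $Z_l$ and the retention indicator of row $l$. For a retained row with active $z$, symmetry of $S$ gives
$$\mathbb E[|f|\mid U]\lesssim q,\quad|\mathbb E[f\mid U]|\lesssim q\,d(z),\quad\mathbb E[S^2\mid U]\lesssim\sigma^2,\quad|\mathbb E[S\mid U]|\lesssim\sigma\,d(z).$$
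An inactive balanced $z$ has $f=0$ and $d(z)>1/40$, so $\mathbb E[kS^2\mid z]\lesssim\sigma^2d(z)^2$.

Let $\mathbf f$, $\mathbf s$, $Q$ and $h$ refer to the rows after zeroing. Apply Lemma 7 to $\mathbf f$ and to $\mathbf s$. Take $\mu$ to be the conditional mean on active rows and the whole value on inactive rows. An active test row is retained with probability at least $1/2$, so zeroing the test row costs only a factor $2$.

Let $\mathcal A$ be the event that the test vector $Z$ is active and $|h(Z)|\le1$. We obtain $\Pr(\mathcal A)\ge1-O(\gamma')$ and
$$\mathbb E[(h\cdot\mathbf f)^2;\mathcal A]\lesssim\frac{qn}m+q^2\gamma',\qquad\mathbb E[(h\cdot\mathbf s)^2;\mathcal A]\lesssim\sigma^2\gamma',\qquad\mathbb E|Q^\circ\mathbf s|^2\lesssim m\sigma^2\gamma'.\tag{10}$$

*Step 3: the signal is large.* Let $F=\sum|f_l|$. With probability $1-O(\gamma')$, half of the rows are quiet. Chebyshev's inequality given the $Z$'s then shows $F\gtrsim mq$ and $|\mathbf s|^2\lesssim m\sigma^2$. By (7), the failure probability is $\lesssim t^\alpha/m\le\rho^2$.

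By (9) and Cauchy–Schwarz,
$$\mathbf f^T(I-Q)\mathbf s\ge\frac t4\Big(F-\sum_l|f_l|Q_{ll}\Big)-\Big(F\sum_l|f_l|(Q^\circ\mathbf s)_l^2\Big)^{1/2}.$$
Given the $U$'s, $f_l$ is independent of $(Q^\circ\mathbf s)_l$. So the two sums have expectations $\lesssim qn$ and $\lesssim qm\sigma^2\gamma'$. By Markov's inequality, the right side is at least $tF/16$, except with probability $\lesssim n/m+t^{-b}\gamma'$. This probability is $O(\gamma')$ by the choice of $t_{\min}$.

Thus, with probability $1-O(\gamma')$, we have $D>0$ and $w_1\gtrsim tq/\sigma^2$.

*Step 4: conclusion.* By (1) and (10), the expectation of $\eta(Z)^2/t^{2-2c}$ on these events is
$$\lesssim t^{2c-2}\Big(\frac{\sigma^4}{t^2q^2}\Big(\frac{qn}m+q^2\gamma'\Big)+\sigma^2\gamma'\Big)\lesssim\frac nm\,t^{\alpha-2b+2c}+t^{2c-b}\gamma' .$$
By (7) and the choice of $t_{\min}$, this expectation is $O(\gamma')$. Apply (8). $\square$

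It remains to find the seeds. Guessing all $T$ of them would take superpolynomial time, so we guess a constant number and use these to recognize the rest.

**Lemma 10 (Seeds).** *Using $O(m)$ rows, one can produce in polynomial time a list of $T$-tuples of rows. With probability $0.99$, one of them equals a tuple of seeds selected from source values alone.*

*Proof.* Choose a constant $r_0$ with $\rho^{r_0}\le m^{-2}$. In a pool of $m$ rows, guess the first $r_0+1$ rows with $S\in[u,2u]$. They exist with high probability by (7). Use $r_0$ of them to form unnormalized leaf fits $w_a$, and call the last one $x_*=(s_*,z_*)$. By Lemma 8, with probability $1-O(\gamma)$ all the events $\mathcal E_a$ hold and all $|\eta_a(z_*)|\le\rho u$. We count errors only on this event.

Let $I_0$ be the smallest interval with endpoints in $\rho\mathbb Z$ that contains $[u/s_*,2u/s_*]$. Let $I_j$ be its $6j\rho$-neighborhood. For $j\le1/(100\rho)$ we have $s_*I_j\subseteq[u/2,3u]$, a set of probability $\lesssim p$. By pigeonhole, some $j$ in this range satisfies
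$$\Pr(S/s_*\in I_{j+1}\setminus I_{j-1})\lesssim\rho p .$$
Guess the interval $I_j$.

Scan a stream of $m$ fresh rows. Accept $x$ if, for every $a$, its leverage in batch $a$ is at most $2\lambda$ and $w_a(x)/w_a(x_*)\in I_j$. We compare this rule with the rule $s/s_*\in I_{j-1}$, which selects seeds. If $|\eta_a(z)|\le\rho u$, then $w_a(x)/w_a(x_*)$ and $s/s_*$ differ by at most $6\rho$ whenever either lies in $[0,3]$.

Suppose $s/s_*\notin I_{j+1}$. Acceptance then requires $|h_a(z)|^2\le2\lambda$ and $|\eta_a(z)|>\rho u$ for every $a$. Given $z$ and all the $\mathcal G_a$, the arrangements of the batches are independent. By Lemma 8, this has probability at most $\rho^{r_0}$.

Suppose $s/s_*\in I_{j-1}$. Except with probability $O(\gamma)$, every $a$ has $|h_a(z)|^2\le\lambda$, $|\eta_a(z)|\le\rho u$ and $|h_a(z)\cdot\mathbf s|\le u$. Then (2) bounds each leverage by
$$\lambda+\gamma^{-O(1)}u^2/(m\omega^2)\le2\lambda,$$
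and the row is accepted.

So the two rules disagree on a given row with probability $\lesssim\gamma p$. The first $\lceil T/(p\sqrt\gamma)\rceil\le m$ rows contain $T$ seeds with high probability. They contain a disagreement with probability $\lesssim T\sqrt\gamma$, which is small for large $C$. Output the first $T$ accepted rows. $\square$

*Proof of Theorem 6.* Run the tree for each tuple from Lemma 10. It suffices to analyze the run with the true seeds. Their positions depend only on source values, so the symmetries of the $Z$'s are intact.

By Lemmas 8 and 9, the root $W$ has loss $(\log n)^{O(1)}\gamma$ at a level below $t_{\min}$. For large $C$, with probability $0.99$ it is calibrated and has the following property. Given the used rows, it abstains or has $|N(Z)|>\epsilon/8$ with probability at most $\epsilon/4$.

Here $Z=z_i-z_j$ for a uniform pair of unused original rows. Extend $W$ linearly to $\mathbb R^n$. By averaging over $j$, some $j$ satisfies $|W(0,z_i)-W(0,z_j)|\le\epsilon/8$ for all but $\epsilon N/4$ unused $i$. The algorithm uses $O(Tm)\le\epsilon N/4$ rows.

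Finally, guess $1/g\in[1/4,4]$ to precision $(\epsilon/K)^{O(1)}$ and multiply $W$ by it. By (6), the remaining error of scale exceeds $\epsilon/2$ on at most $\epsilon N/4$ rows, with probability $0.99$. The values of the rescaled $W$ on the original rows form the required $\hat{\mathbf s}$. $\square$
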